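# The optimal rate of inference from bivariate margins in the exchangeable Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent vectors of dimension $d$ and assume only what a pairwise likelihood uses: every pair of coordinates is standard bivariate Gaussian with the same correlation $\rho\in(0,1)$. We show that the minimax estimation error for $\rho$, and the minimax length of a valid confidence interval, are of exact order
$$\frac{1}{\log\log d\,\big(\log\log d+\sqrt n\big)},$$
provided that $\log n$ is at most a power of $\log d$. Thus the bivariate margins alone allow consistent estimation from a single vector. Yet for $n\ge(\log\log d)^2$, the randomized pairwise likelihood with about one pair per observation is within a factor $\log\log d$ of the best procedure that sees all the data.

**Contents**

- A Introduction
- B Main results
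- C Proofs of the theorems
- D Proof of the proposition
- E Proofs of Lemmas C.2–C.4
- F Bound on a subharmonic function

## A Introduction

A standard argument for pairwise likelihood is that only the bivariate margins need to be specified correctly (Varin et al., 2011; Xu and Reid, 2011). The randomized pairwise likelihood of Mazo et al. (2024) goes further. Each pair of each observation is kept with probability $\pi_n$, and when $\pi_n\to0$ even the asymptotic variance depends on the bivariate margins alone.

In the exchangeable Gaussian model, the resulting interval for the correlation $\rho$ has length of order $(n\pi_nd^2)^{-1/2}$. Its justification is for fixed $d$. Table S1 of their supplement reports coverages near $0.86$, for a nominal $0.95$, at $d=50$. This raises a question. *If only the bivariate margins are trusted, how short can any valid interval be when $d$ grows?* The answer determines how much is lost by discarding almost all the pairs.

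There are two natural guesses. If the vectors are jointly Gaussian, the full likelihood attains the rate $(nd)^{-1/2}$. The pairwise likelihood attains only $n^{-1/2}$ (Cox and Reid, 2004). The second rate is also the best possible for binary data, where beta mixtures of coin tosses match the bivariate margins and have Fisher information bounded in $d$. We show that for Gaussian pairs both guesses are wrong.

The closest earlier results are qualitative. By the uncertainty principle of Hardy (1933), Gaussians are extremal among functions that are both nonnegative and positive definite (see Jaming et al., 2009). Together with Cramér's decomposition theorem, this implies that an *infinite* exchangeable sequence with Gaussian pairs is jointly Gaussian. We recall this consequence, conjectured by Newman, from a preprint of Zheng and Zhou (2026), cited here from memory. The link with Hardy's theorem is therefore not new, although our proofs use none of these results. On the statistical side, Nguyen (2020) constructs confidence sets that are valid in finite samples from the margins alone, without studying their size.

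We determine how much of this rigidity survives in finite dimension. The upper bounds come from a quantitative form of Hardy's theorem. The matching lower bound comes from a construction of non-Gaussian laws whose pairs are exactly Gaussian.

## B Main results

Let $f_\rho$ be the bivariate Gaussian density with zero means, unit variances and correlation $\rho$. Let $\mathcal P_d(\rho)$ be the set of all laws on $\mathbf R^d$ whose bivariate margins all have density $f_\rho$. The observations $X_i=(X_{i1},\dots,X_{id})$, $i=1,\dots,n$, are i.i.d. with an unknown law $P\in\mathcal P_d(\rho)$. The parameter belongs to $\Theta=[\rho_-,\rho_+]$, where $0<\rho_-<\rho_+<1$. Put
$$L=\log d,\qquad \ell=\log\log d,\qquad v=1-\rho .$$

All statements are for $d\ge d_0$. The constants $d_0$, $c$ and $C$ are positive and may change from line to line. They depend at most on $\Theta$ and on the confidence level.

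### B.1 Two estimators

Let $s_i^2=(d-1)^{-1}\sum_j(X_{ij}-\bar X_i)^2$ be the sample variance within the $i$th vector. It is unbiased for $v$. From the first vector alone, define also
$$\hat v=\sup_{y^2\ge L^{1/4}}\ \frac1{y^2}\log\Big(\frac1{d^2}\sum_{j,k}e^{y(X_{1j}-X_{1k})}\Big).$$

**Theorem 1.** *For every $\rho\in[0,1)$ and every $P\in\mathcal P_d(\rho)$,*

*(i) $\operatorname{Var}s_1^2\le C/\ell^2$;*

*(ii) $P(|\hat v-v|>C/\ell^2)\le\exp(-L^{1/5})$.*

### B.2 The minimax rate

For finite measures $p$ and $p'$, write $h^2(p,p')=\int(\sqrt{\mathrm dp}-\sqrt{\mathrm dp'})^2$.

**Theorem 2.** *If $\rho\in\Theta$ and $1/d\le\delta\le c/\ell^2$, then there are exchangeable laws $P_0\in\mathcal P_d(\rho)$ and $P_1\in\mathcal P_d(\rho-\delta)$ such that $h^2(P_0,P_1)\le C\delta^2\ell^2$.*

Fix $0<\alpha<1/2$. An interval is *valid* if it covers $\rho$ with probability at least $1-\alpha$ for all $\rho\in\Theta$ and all $P\in\mathcal P_d(\rho)$. With suprema over the same pairs $(\rho,P)$, let
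$$R=\inf_{\hat\rho}\sup\mathrm E|\hat\rho-\rho|,\qquad R_\alpha=\inf_{I\text{ valid}}\sup\mathrm E\,\mathrm{length}(I).$$
Randomized procedures are allowed.

**Theorem 3.** *Let $\ell_*=\log\log(nd)$. For every $n\ge1$, both $R$ and $R_\alpha$ lie between*
$$\frac{c}{\ell_*(\ell_*+\sqrt n)}\qquad\text{and}\qquad\frac{C}{\ell(\ell+\sqrt n)} .$$
*The two bounds have the same order whenever $\log n$ is bounded by a fixed power of $\log d$.*

There are thus two regimes. Up to $n=\ell^2$, the rate is $\ell^{-2}$ and one vector suffices to attain it. Beyond that point, the rate is $1/(\ell\sqrt n)$ and the pooled sample variance attains it. Taking $n=d$ also shows that Theorem 1(i) is sharp. The largest possible variance of $s_1^2$ is of order $(\log\log d)^{-2}$, against $1/d$ under joint normality.

### B.3 Comparison with the randomized pairwise likelihood

Let $W_{ni}^{(jk)}$ be i.i.d. Bernoulli variables with parameter $\pi_n$, independent of the data. The estimator $\hat\rho^{\mathrm{MRPL}}$ of Mazo et al. (2024) maximizes $\sum_i\sum_{j<k}W_{ni}^{(jk)}\log f_r(X_{ij},X_{ik})$ over $r\in\Theta$.

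**Proposition 1.** *For every $\rho\in\Theta$ and every $P\in\mathcal P_d(\rho)$,*
$$\mathrm E(\hat\rho^{\mathrm{MRPL}}-\rho)^2\le C\Big(\frac1n+\frac1{n\pi_nd^2}\Big).$$

Suppose that $n\ge\ell^2$ and that the bounds of Theorem 3 match. Then $\pi_n\asymp d^{-2}$ is minimax up to a factor of order $\ell$. Conversely, if $\pi_nd^2/\ell^2\to\infty$, no interval of length $O((n\pi_nd^2)^{-1/2})$ is valid, however it is centered.

These are worst-case statements, and the constants are not optimized. They do not exclude intervals of random length that are shorter at particular laws. When $\log n$ exceeds every power of $\log d$, the gap between $\ell$ and $\ell_*$ remains open.

## C Proofs of the theorems

Let $\phi_b$ be the centered Gaussian density with variance $b$. Let $\mathcal S$ be the set of symmetric probability measures on $\mathbf R$. For $\mu\in\mathcal S$, we write $\hat\mu$ for its characteristic function, which is real, and $\mu(x)$ for its density if there is one.

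We use the following standard properties of $h^2$.

- It is positively homogeneous and subadditive in the pair $(p,p')$.
- It does not increase when both measures are pushed forward by the same map, or multiplied by the same $[0,1]$-valued function.
- For probability measures, it is subadditive over products, and $h$ bounds the total variation distance (Tsybakov, 2009, Section 2.4).

The theorems rest on four lemmas. The first gives the upper bounds and is proved in Section F. The others give the lower bound and are proved in Section E.

**Lemma C.1.** *There are absolute constants $C_1$ and $K$ with the following property. Let $u$ be subharmonic on $\mathbf C$, with $u(\bar w)=u(w)$ and $u\le0$ on $[0,L]$. Assume that, for some $\delta\ge0$,*
$$u(re^{i\theta})\le r\{\cos^2(\theta/2)-\delta\sin^2(\theta/2)\}\quad\text{for all }r,\theta. \tag{1}$$
*Then*

*(i) $u(w)\le C_1|\operatorname{Im}w|/\ell$ for $|w|\le L^{3/4}$;*

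*(ii) if $\delta=K/\ell^2$, then $u(0)\le-\sqrt L/\ell$.*

**Lemma C.2.** *Let $1/d\le\delta\le c/\ell^2$, $b_0=10$ and $b_1=10+\delta$. There are finite measures $p_0,p_1$ on $\mathcal S$ such that $h^2(p_0,p_1)\le C\delta^2\ell^2$ and*
$$\sup_t\Big|\int\hat\mu(t)^2\,p_k(\mathrm d\mu)-e^{-b_kt^2/2}\Big|\le e^{-L^2/2},\qquad k=0,1. \tag{2}$$

**Lemma C.3.** *Assume (2) with $b_0,b_1\in[10,11]$. There are finite measures $p_0',p_1'$ on $\mathcal S$, carried by laws with densities, such that $h^2(p_0',p_1')\le h^2(p_0,p_1)+e^{-cL^2}$ and, uniformly in $x$,*
$$\int(\mu*\mu)(x)\,p_k'(\mathrm d\mu)=\{1+O(e^{-cL^2})\}\,\phi_{b_k+4}(x).$$

**Lemma C.4.** *Let $Q$ be a mixture of i.i.d. laws on $\mathbf R^d$, with bivariate density $\tilde f>0$. Let $f$ be a symmetric probability density with $|f/\tilde f-1|\le\varepsilon\le1/(3d^2)$. There is an exchangeable law $Q'$ with bivariate density $f$ and $h(Q,Q')\le3d^2\varepsilon$.*

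### Proof of Theorem 1

Define the even entire function
$$\varphi(z)=d^{-2}\sum_{j,k}\cos\{z(X_{1j}-X_{1k})\}.$$
For real $x$, we have $\varphi(x)=|d^{-1}\sum_je^{ixX_{1j}}|^2\ge0$. Moreover $|\varphi(x+iy)|\le\varphi(iy)$, and $\varphi(iy)$ increases with $|y|$. Each difference with $j\ne k$ is $N(0,2v)$, so
$$\mathrm E\varphi(z)=(1-1/d)e^{-vz^2}+1/d,\qquad \mathrm E\varphi(iy)\le e^{vy^2}.$$

Put $G(w)=e^w\varphi(\sqrt{w/v})$. This function is entire and nonnegative on the whole real line, and
$$G(0)=1,\qquad G'(0)=1-\frac{(d-1)s_1^2}{dv}.$$
For $0\le w\le L$, we have $\mathrm EG(w)\le1+e^w/d\le2$. For $w=re^{i\theta}$,
$$|G(w)|\le e^{r\cos\theta}\varphi(iy),\qquad vy^2=r\sin^2(\theta/2). \tag{3}$$
For an event $A$ of positive probability, $w\mapsto G(w)\mathbf 1_A$ is entire with values in $L^1(P)$. The logarithm of its norm, $\log\mathrm E|G(w)|\mathbf 1_A$, is therefore subharmonic.

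*Part (i).* By (3), the function $u=\log\mathrm E|G|-\log2$ satisfies the conditions of Lemma C.1 with $\delta=0$. Hence $\mathrm E|G(w)|\le C$ on the circle $|w|=2\ell$. By Cauchy's formula, $M=\sup_{|w|\le\ell}|G''(w)|$ satisfies $\mathrm EM\le C/\ell^2$.

We now use the classical Landau–Glaeser argument. Nonnegativity and Taylor's formula give
$$0\le1-|G'(0)|x+Mx^2/2,\qquad 0\le x\le\ell.$$
If $|G'(0)|\ge2/\ell$, the choice $x=2/|G'(0)|$ yields $G'(0)^2\le2M$. Thus $\mathrm EG'(0)^2\le4/\ell^2+2\mathrm EM$, which proves (i).

*Part (ii).* Note that $\hat v$ is the supremum of $y^{-2}\log\varphi(iy)$ over $y^2\ge L^{1/4}$. Let $y_k^2=L^{1/4}+k$, $k\ge0$. If $\hat v>v+\ell^{-2}$, then $\varphi(iy_{k+1})>\exp\{(v+\ell^{-2})y_k^2\}$ for some $k$. By Markov's inequality, this has probability at most
$$\sum_k\exp(1-y_k^2/\ell^2)\le C\ell^2\exp(-L^{1/4}/\ell^2).$$

For the other tail, let $\delta=K/\ell^2$ and $A=\{\hat v\le v(1-\delta)\}$, and assume $P(A)>0$. On $A$, monotonicity gives $\varphi(iy)\le\exp\{L^{1/4}+v(1-\delta)y^2\}$ for every $y$. By (3), Lemma C.1(ii) applies to $u=\log\mathrm E|G|\mathbf 1_A-L^{1/4}$. Since $G(0)=1$, we obtain $\log P(A)\le L^{1/4}-\sqrt L/\ell$. Adding the two bounds completes the proof. $\square$

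### Proof of Theorem 2

Put $\sigma^2=\min(\rho,1-\rho)$ and define $\delta'$ by $\sigma^2\delta'/\{8(16+\delta')\}=\delta$. Then $\delta\le\delta'\le C\delta$. Lemma C.2, applied with $\delta'$, and Lemma C.3 provide measures $p_0',p_1'$ with $h^2(p_0',p_1')\le C\delta^2\ell^2$. Write $a_0=14$ and $a_1=14+\delta'$.

For $z\in\mathbf R$, let $Z(\mu,z)=\int\mu(x-z)e^{-x^2/2}\,\mathrm dx$. Draw $(\mu,z)$ from the probability measure proportional to $Z(\mu,z)^2\,p_k'(\mathrm d\mu)\,\mathrm dz$. Then draw $Y_1,\dots,Y_d$ independently from the density $\mu(x-z)e^{-x^2/2}/Z(\mu,z)$. Call $Q_k$ the law of $Y$.

Since $\int\mu(x-z)\mu(y-z)\,\mathrm dz=(\mu*\mu)(x-y)$, the bivariate density of $Q_k$ is proportional to
$$\{1+O(e^{-cL^2})\}\,e^{-(x^2+y^2)/2}\phi_{a_k}(x-y). \tag{4}$$
The same identity gives $\int Z(\mu,z)^2\,\mathrm dz\le\sqrt{2\pi}$. The normalizing constants are bounded below, by (4). Hence $h^2(Q_0,Q_1)\le C\delta^2\ell^2$.

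Lemma C.4 replaces $Q_k$ by an exchangeable law $Q_k'$ for which (4) holds without the error term. Since $d^2e^{-cL^2}=o(1/d)$, we still have $h^2(Q_0',Q_1')\le C\delta^2\ell^2$. Under $Q_k'$, the variables $(Y_1+Y_2)/\sqrt2$ and $(Y_1-Y_2)/\sqrt2$ are independent centered Gaussians, with variances $1$ and $\gamma_k=a_k/(a_k+2)$. Note that $\gamma_0=7/8$ and $\sigma^2(\gamma_1-\gamma_0)=\delta$.

Finally, put $\rho_0=\rho$ and $\rho_1=\rho-\delta$. Let $P_k$ be the law of $(\sigma Y_j+\xi_j+M)_{j\le d}$, where $Y$, $\xi_1,\dots,\xi_d$ and $M$ are independent, with
$$Y\sim Q_k',\qquad \xi_j\sim N\Big(0,\,1-\rho-\frac{7\sigma^2}8\Big),\qquad M\sim N\Big(0,\,\frac{\rho+\rho_k}2-\frac{\sigma^2}{16}\Big).$$
The normalized sum and difference of two coordinates now have variances $1+\rho_k$ and $1-\rho_k$. Hence $P_k\in\mathcal P_d(\rho_k)$. The two variances of $M$ are bounded below and differ by $\delta/2$, so $M$ adds at most $C\delta^2$ to $h^2$. $\square$

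### Proof of Theorem 3

If $n\ge\ell^2$, use $1-n^{-1}\sum_is_i^2$, together with Theorem 1(i) and Chebyshev's inequality. Otherwise use $1-\hat v$, projected on $\Theta$, together with Theorem 1(ii). This gives the upper bounds for both $R$ and $R_\alpha$.

For the lower bounds, let $\delta=\epsilon/\{\ell_*(\ell_*+\sqrt n)\}$ for a small constant $\epsilon$. Then $\delta\ge1/(nd)$ for $d\ge d_0$. Apply Theorem 2 in dimension $nd$ at $\rho=\rho_+$, and keep only the first $d$ coordinates. The two resulting laws of the sample are at total variation distance
$$\tau\le(Cn\delta^2\ell_*^2)^{1/2}\le C\epsilon .$$
Every estimator has risk at least $\delta(1-\tau)/2$ under one of them. Under the first, a valid interval contains both $\rho$ and $\rho-\delta$ with probability at least $1-2\alpha-\tau$. It suffices to choose $\epsilon$ so that $\tau\le(1-2\alpha)/2$. $\square$

## D Proof of the proposition

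Write $\log f_r(x,y)=\beta(r)^\top(1,\,x^2+y^2,\,xy)$, where $\beta$ is Lipschitz on $\Theta$. After division by $n\pi_n\binom d2$, the criterion equals $\beta(r)^\top T$ for a random vector $T$ with mean $(1,2,\rho)$.

Given the data, the weights contribute a variance whose expectation is at most $C/(n\pi_nd^2)$. The conditional mean of $T$ is an average of $n$ independent terms. Each has bounded variance whatever the joint law, being an average over pairs. Hence $\mathrm E\|T-\mathrm ET\|^2\le C\{1/n+1/(n\pi_nd^2)\}$.

The Kullback–Leibler divergence $\{\beta(\rho)-\beta(r)\}^\top\mathrm ET$ is at least $c(r-\rho)^2$ on $\Theta$. At $r=\hat\rho^{\mathrm{MRPL}}$, we therefore have
$$c(r-\rho)^2\le\{\beta(r)-\beta(\rho)\}^\top(T-\mathrm ET)\le C|r-\rho|\,\|T-\mathrm ET\|.\qquad\square$$

## E Proofs of Lemmas C.2–C.4

### Proof of Lemma C.2

We first describe informally where the double logarithm comes from. We mix Gaussians with complex variances $1-r-i\sigma$. These are dominated by a multiple of $\phi_1$ as long as $\sigma^2\lesssim r$. A mixing weight that is analytic in a strip of width $r$ can decay like $\exp(-e^{c|\sigma|/r})$, and so falls below all powers of $1/d$ when $|\sigma|\gtrsim r\ell$. The two conditions are compatible when $r\lesssim\ell^{-2}$.

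#### Notation

Write $w=t^2/2$. A quantity is *negligible* if it is $O(e^{-L^2/2})$, and $a\preceq b$ means that $a\le b$ up to a negligible term. For an integer $m\ge0$ and functions $\Phi_0,\Phi_1$ that are $O(1)$ on $[0,\infty)$, put
$$J_m(\Phi_0,\Phi_1)=\inf_{p_0,p_1}\Big\{h^2(p_0,p_1)+e^{L^2/2}\sum_{k=0}^1\sup_t\Big|e^{-2mw}\Phi_k(w)-\int\hat\mu(t)^2p_k(\mathrm d\mu)\Big|\Big\}.$$
Since $\delta^2\ell^2\to0$, it suffices to prove
$$J_5(1,e^{-\delta w})\le C\delta^2\ell^2. \tag{5}$$

The functional $J_m$ is positively homogeneous and subadditive in the pair $(\Phi_0,\Phi_1)$. It does not increase when both functions are multiplied by $e^{-aw}$ with $a\ge0$, since every $\mu$ may be convolved with a Gaussian. In particular $J_{m+1}\le J_m$. For constants $a,b\ge0$, the point mass at zero gives $J_0(a,b)\le(\sqrt a-\sqrt b)^2$.

Call a real function $H$ with $H(0)=O(1)$ *admissible* if there is a finite positive symmetric measure $\mu_H$ such that
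$$\sup_t|\hat\mu_H(t)-e^{-w}H(w)|=O(e^{-L^2}).$$
For such a function,
$$J_{m+1}(H^2\Phi_0,H^2\Phi_1)\preceq H(0)^2J_m(\Phi_0,\Phi_1). \tag{6}$$
To see this, convolve each $\mu$ with $\mu_H/\hat\mu_H(0)$ and multiply $p_0,p_1$ by $\hat\mu_H(0)^2$. Then use $|\hat\mu_H|\le\hat\mu_H(0)=H(0)+O(e^{-L^2})$ and the trivial bound $J_m=O(e^{L^2/2})$.

Call $\Phi$ *free* if $J_1(\Phi,\Phi)$ is negligible. An average of squares of admissible functions, with uniform constants, is free.

Finally, for $r>0$, suppose that $g$ has two representations
$$g(w)=\int e^{(a+i\sigma)w}\kappa_a(\mathrm d\sigma),\qquad w\in\mathbf R,\quad a\in\{0,r\},$$
by finite complex measures. Define
$$\|g\|_r=\max_{a\in\{0,r\}}\Big\{|\kappa_a|(|\sigma|\le100\ell r)+e^{L^2}|\kappa_a|(|\sigma|>100\ell r)\Big\}.$$
Convolving the measures shows that $\|gg'\|_{r+r'}\le\|g\|_r\|g'\|_{r'}$.

#### Three auxiliary lemmas

Below, $c_0$ is a small absolute constant.

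**Lemma E.1.** *Let $0<r\le c_0/\ell^2$. Let $H(w)=b+\int e^{(r+i\sigma)w}\kappa(\mathrm d\sigma)$ be real, with $|b|+|\kappa|(\mathbf R)=O(1)$ and $|\kappa|(|\sigma|>200\ell r)=O(e^{-L^2})$. Then $H$ is admissible if*
$$\inf_{w\le0}H(w)\ge2\int_{|\sigma|\le200\ell r}(r+\sigma^2/r)\,|\kappa|(\mathrm d\sigma). \tag{7}$$
*The right-hand side is at most $C\ell^2r\,|\kappa|(\mathbf R)$.*

*Proof.* Let $\zeta=r+i\sigma$ with $|\sigma|\le200\ell r$. Then $|\zeta|^2\le r/4$, and so $|\zeta|\le1/4$. The complex Gaussian $\phi_{1-\zeta}$ has Fourier transform $e^{-w}e^{\zeta w}$. With $y=x^2/2$,
$$\frac{\phi_{1-\zeta}(x)}{\phi_1(x)}=(1-\zeta)^{-1/2}\,e^{-\zeta y}\exp\Big(-\frac{y\zeta^2}{1-\zeta}\Big).$$
We have $|(1-\zeta)^{-1/2}-1|\le|\zeta|$ and $|\zeta^2/(1-\zeta)|\le4|\zeta|^2/3\le r/3$. The ratio therefore differs from $e^{-\zeta y}$ by at most
$$|\zeta|+\tfrac43|\zeta|^2ye^{-2ry/3}\le2|\zeta|^2/r .$$
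Put $\varepsilon=|\kappa|(|\sigma|>200\ell r)$. By (7), the even function
$$(b+\varepsilon)\phi_1+\operatorname{Re}\int_{|\sigma|\le200\ell r}\phi_{1-r-i\sigma}\,\kappa(\mathrm d\sigma)$$
is nonnegative. Its Fourier transform is within $2\varepsilon$ of $e^{-w}H(w)$. $\square$

**Lemma E.2.** *Let $M\ge1$ be an absolute constant and $r\le c_0/(M\ell^2)$. Let $g$ be real, with $\|g\|_r\le M$ and $|\kappa_0|(\mathbf R)\le1$. Then $1-\frac34g^2$ is free. For $|\tau|\le3/4$, the function $1+\tau g$ is free and $J_1(1,1+\tau g)\preceq C\tau^2$.*

*Proof.* Take the polar decomposition of $\kappa_0$ restricted to $|\sigma|\le100\ell r$. Complete its modulus to a probability measure by adding mass at $\sigma=0$ with a uniform phase. This gives a random frequency $|\sigma|\le100\ell r$ and a random phase $\vartheta$ such that $\mathrm E\cos(\sigma w+\vartheta)=g(w)+O(e^{-L^2})$, uniformly in $w$. With an independent random sign, put
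$$V(w)=\cos(\sigma w+\vartheta)\pm\sin(\sigma w+\vartheta).$$
Then $|V|\le\sqrt2$, $\mathrm EV=g+O(e^{-L^2})$ and $\mathrm EV^2=1$.

Since $|g|\le1$, the functions $1-gV/2$ and $1\pm g/2$ are at least $1/4$. Multiplication by $V$ shifts frequencies by at most $100\ell r$, so Lemma E.1 shows that all of them are admissible. The first claim follows from
$$\mathrm E(1-gV/2)^2=1-\tfrac34g^2+O(e^{-L^2}).$$
The other two follow from (6), applied to constants, and the identity
$$4(1+\tau g)=(1-\tfrac34g^2)+(\tfrac32+2\tau)(1+g/2)^2+(\tfrac32-2\tau)(1-g/2)^2.\qquad\square$$

**Lemma E.3.** *There is a real characteristic function $\omega$ with the following properties.*

*(i) $ce^{-|u|}\le\omega(u)\le1$ for all real $u$.*

*(ii) For each $|a|\le1/2$, both $\omega(u)$ and $u\omega(u)$ have the form $\int e^{(a+i\sigma)u}\kappa(\sigma)\,\mathrm d\sigma$, with $|\kappa(\sigma)|\le C\exp(-ce^{|\sigma|/8})$.*

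*(iii) $e^{-u}\omega(u)$ is a constant plus an integral of the same form with $a=1$.*

*In (ii) and (iii), the integral of $|\kappa|$ over $|\sigma|>24\ell$ is $O(e^{-L^2})$.*

*Proof.* Start from the classical kernel $\psi_0(\sigma)=e^{-\cosh(\sigma/4)}$ (Pólya, 1926). Let $\psi=\psi_0*\psi_0$ and
$$\omega(u)\propto\int e^{i\sigma u}\frac{\psi(\sigma)}{1+\sigma^2}\,\mathrm d\sigma,\qquad \omega(0)=1.$$
The Fourier transform of $\psi$ is the square of a real function. Thus $\omega$ is the convolution of $e^{-|u|}$ with a nonzero nonnegative function, which gives (i).

For $|a|\le2$, we have $|\psi_0(\sigma-ia)|\le e^{-\cosh(\sigma/4)/2}$. Hence $|\psi(\sigma-ia)|\le C\exp(-ce^{|\sigma|/8})$. Shifting the contour gives (ii) for $\omega$. An integration by parts and Cauchy's estimate give it for $u\omega$. Shifting to $a=2$ crosses the pole at $-i$, whose residue is a multiple of $e^u$, and this gives (iii). The last claim holds because $e^{24\ell/8}=L^3$. $\square$

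#### Removing the tails

Let $\eta\le1/2$ be a small absolute constant, chosen below, and put $B=\delta/\eta$. The constant $c$ of Lemma C.2 is chosen last, so $B\ell^2$ is as small as we need. For a large constant $C_2$, define
$$\Omega(w)=(1-C_2B)\,\omega(Bw),\qquad q=\Omega^2,\qquad \Gamma=q\,(1-e^{\delta w}).$$
We have the identities
$$1=(1-q)^2+q(2-q),\qquad e^{-\delta w}=e^{-\delta w}(1-qe^{\delta w})^2+q(2-q+\Gamma). \tag{8}$$

By Lemma E.3, the functions $1-q$, $1-qe^{\delta w}$ and $e^{-Bw}\Omega$ have the form required in Lemma E.1, with $r=B$, $B+\delta$ and $B$ respectively. In each case $\int\sigma^2|\kappa|(\mathrm d\sigma)\le CB^2$. The right-hand side of (7) is thus at most $CB$, with $C$ independent of $C_2$. On $w\le0$, the first two functions are at least $C_2B$, and the third is bounded below by a positive constant. All three are therefore admissible.

The first two are $O(B)$ at zero. By (6), the first terms in (8) contribute at most
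$$J_1\big((1-q)^2,0\big)+J_1\big(0,e^{-\delta w}(1-qe^{\delta w})^2\big)\preceq CB^2 .$$
For the second terms, write $e^{-2w}q=e^{-2(1-B)w}(e^{-Bw}\Omega)^2$. By (6), they contribute at most $J_3(2-q,2-q+\Gamma)$, up to a negligible term. Since $\|\Omega\|_{B/2}\le C$ and $\omega$ is a characteristic function, Lemma E.2 shows that $4/3-q$ is free. Therefore
$$J_5(1,e^{-\delta w})\preceq CB^2+J_3\big(\tfrac23,\tfrac23+\Gamma\big). \tag{9}$$

For later use, write $\Gamma=\eta Bw\,\tilde\Gamma$, where $\tilde\Gamma=-q\int_0^1e^{\tau\delta w}\,\mathrm d\tau$. Lemma E.3(ii) gives
$$\|\tilde\Gamma\|_B\le C,\qquad\|\Gamma\|_B\le C\eta. \tag{10}$$

#### Summing over scales

Lemma E.2 alone would bound the last term of (9) only by a constant. We gain by using $\Gamma(0)=0$, because in (6) a factor that is small at zero reduces the cost.

Let $s_j=2^jB$ for $0\le j\le N$, where $N$ is the largest integer with $s_N\le c_1/\ell$ and $c_1$ is a small constant. Let $F$ be the characteristic function of a smooth even density supported in $[-1,1]$. Put
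$$K_j(w)=F(s_jw)\,\omega(s_jw/\ell),\qquad r_j=s_j/(2\ell).$$
Both $F(u)$ and $uF(u)$ are Fourier transforms of finite measures on $[-1,1]$. Lemma E.3 therefore gives
$$\|K_j\|_{r_j}\le C,\qquad\|s_jwK_j\|_{r_j}\le C. \tag{11}$$

Let $\varepsilon_j=C_3s_j\ell$ with $C_3$ large. Take $c_1$ so small that $\varepsilon_N\le1$ and $B+4r_N\le c_0/\ell^2$. Since $K_j\le1$, Lemma E.1 shows that $1-(1-\varepsilon_j)K_j$ is admissible. Call $U_j$ its fourth power. Then $U_j(0)=\varepsilon_j^4\le16^{j-N}$.

The function $1-U_j$ is a linear combination of $K_j,\dots,K_j^4$ with bounded coefficients. Applying Lemma E.2 to each power shows that $C_4-U_j$ is free, for a large constant $C_4$.

Now let $g$ be real, with $\|g\|_r\le1$ for some $r\le c_0/\ell^2$. We have
$$(C_4,\;C_4+\tau U_jg)=(C_4-U_j,\;C_4-U_j)+U_j\,(1,\;1+\tau g).$$
Use Lemma E.2, then (6) twice, then homogeneity. This yields
$$J_3(a,\,a+\tau Ug)\preceq C\tau^2U(0)/a,\qquad 0<a\le1,\quad|\tau|\le ca, \tag{12}$$
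for $U=U_j$. By Lemma E.2, (12) also holds for $U=1$.

Multiply $\Gamma$ by the telescoping identity
$$1=U_0+\sum_{j=0}^{N-1}\big\{U_{j+1}(1-U_j)-U_j(1-U_{j+1})\big\}+(1-U_N).$$
For $1\le m\le4$, we have $\Gamma K_j^m=\eta2^{-j}\,\tilde\Gamma\,(s_jwK_j)\,K_j^{m-1}$. By (10) and (11), $\|\Gamma K_j^m\|_{B+mr_j}\le C\eta2^{-j}$.

Assign the term $U_0$ to level $0$ and the term $1-U_N$ to level $N$. Then $\Gamma$ is a sum over levels $j=0,\dots,N$ of at most nine terms of the form $\tau Ug$, with $g$ as above and
$$|\tau|\le C\eta2^{-j},\qquad U(0)\le16^{\,j+1-N}.$$

Give each term of level $j$ the share $a_j=(2^{-j}+2^{j-N})/54$. These shares add up to at most $2/3$, and the remaining constant is free. If $\eta$ is small enough, then $|\tau|\le ca_j$ for every term. Summing (12) gives
$$J_3\big(\tfrac23,\tfrac23+\Gamma\big)\le C\sum_{j=0}^N4^{-j}\,16^{j-N}\,2^{N-j}+O(Ne^{-L^2/2})\le C4^{-N}+O(Ne^{-L^2/2}).$$
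Here $4^{-N}=(B/s_N)^2\le CB^2\ell^2$. Also $N=O(L)$ and $B\ge1/d$, so the last term is $o(B^2)$. Together with (9), this proves (5). $\square$

### Proof of Lemma C.3

We modify $p_k$ in four steps. Put $\varepsilon=e^{-L^2/2}$ and $b=b_k+2\in[12,13]$.

First, convolve every $\mu$ with $\phi_1$. By (2) and Fourier inversion, the density $\nu=\int\mu*\mu\,\mathrm dp_k$ now satisfies $|\nu-\phi_b|\le\varepsilon$. Its total mass is within $\varepsilon$ of one. Consequently $\nu(|x|>L)\le e^{-cL^2}$.

Second, condition every $\mu$ on $[-L,L]$ and multiply its weight by $\mu([-L,L])^2$. The new density $\nu'$ is at most $\nu$ and vanishes outside $[-2L,2L]$. Since $\phi_b(2L)\ge ce^{-L^2/6}$, we get
$$\nu'\le(1+\varepsilon')\phi_b,\qquad\varepsilon'=Ce^{-L^2/3}.$$
For independent symmetric variables $\xi$ and $\xi'$,
$$P(|\xi|\vee|\xi'|>L)\le2P(|\xi+\xi'|>L).$$
The mass lost in this step is therefore at most $2\nu(|x|>L)$. So the even function $g=(1+\varepsilon')\phi_b-\nu'$ is nonnegative and has integral $m\le e^{-cL^2}$.

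Third, add the uniform laws on $\{-x/2,x/2\}$, with weight $2g(x)\,\mathrm dx$. This adds to $\nu'$ the density $g$ and an atom of mass $m$ at zero.

Fourth, convolve every $\mu$ with $\phi_1$ again. The resulting density is
$$(1+\varepsilon')\phi_{b+2}+m\phi_2=\{1+O(e^{-cL^2})\}\phi_{b+2}.$$

The first, second and fourth steps do not increase $h^2$. The third increases it by at most the total weight added, which is $O(e^{-cL^2})$. $\square$

### Proof of Lemma C.4

Let $Y_1,\dots,Y_d$ be i.i.d. with law $\gamma$, conditionally on the random law $\gamma$. Put $\Delta=f/\tilde f-1$. Its Hoeffding (1948) decomposition under $\gamma$ reads
$$\Delta(x,y)=\Delta_0+\Delta_1(x)+\Delta_1(y)+\Delta_2(x,y).$$
Here $\Delta_1$, and $\Delta_2$ in each argument, integrate to zero against $\gamma$. Moreover $|\Delta_0|\le\varepsilon$, $|\Delta_1|\le2\varepsilon$ and $|\Delta_2|\le4\varepsilon$. Multiply the joint law of $(\gamma,Y)$ by
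$$D=1+\Delta_0+\sum_j\Delta_1(Y_j)+\sum_{j<k}\Delta_2(Y_j,Y_k).$$
Then $|D-1|\le3d^2\varepsilon\le1$, so $D\ge0$. Also $\mathrm E(D\mid\gamma,Y_j,Y_k)=1+\Delta(Y_j,Y_k)$. The new law $Q'$ of $Y$ is therefore an exchangeable probability measure with bivariate density $f$. Finally, $h^2(Q,Q')\le\mathrm E(\sqrt D-1)^2\le(3d^2\varepsilon)^2$. $\square$

## F Bound on a subharmonic function

We prove Lemma C.1. As in Hardy's theorem, the argument is of Phragmén–Lindelöf type, but the bound on the positive axis is available only up to $L$. By symmetry, it suffices to consider $w=re^{i\theta}$ with $0\le\theta\le\pi$.

*Part (i).* On the upper half-disc of radius $L$, the function $u$ is at most $0$ on the diameter and at most $L$ on the arc. The harmonic measure of the arc is $(2/\pi)\arctan\{2L\operatorname{Im}w/(L^2-r^2)\}$. Hence
$$u(w)\le2\operatorname{Im}w,\qquad r\le L/2. \tag{13}$$

For $0<r\le L/2$, put $\Lambda=7+\log\{L/(2r)\}\ge7$. Consider the domain
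$$\mathcal D=\{0<r<L/2,\ 0<\theta<\pi-\pi^2/\Lambda\}$$
and the harmonic function
$$\chi(w)=\operatorname{Im}\frac{w}{7+\log(L/2)-\log w}=r\,\frac{\Lambda\sin\theta+\theta\cos\theta}{\Lambda^2+\theta^2}.$$
If $\theta\le\pi/2$, then $0\le\theta\cos\theta\le\sin\theta$. If $\pi/2\le\theta\le\pi-\pi^2/\Lambda$, then $\Lambda\sin\theta\ge2\pi\ge2|\theta\cos\theta|$. On the closure of $\mathcal D$, we thus have
$$\frac{\operatorname{Im}w}{4\Lambda}\le\chi(w)\le\frac{2\operatorname{Im}w}{\Lambda}.$$
For $\theta\ge\pi-\pi^2/\Lambda$, assumption (1) gives directly
$$u(w)\le\tfrac12\cot(\theta/2)\operatorname{Im}w\le5\operatorname{Im}w/\Lambda. \tag{14}$$

By (13), (14) and the bound $u\le0$ on $[0,L]$, we have $u\le56\chi$ on the boundary of $\mathcal D$. The maximum principle extends this to $\mathcal D$. Together with (14), it gives $u(w)\le112\operatorname{Im}w/\Lambda$ for all $\theta\in[0,\pi]$. Since $\Lambda\ge\ell/4$ for $r\le L^{3/4}$, part (i) follows.

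*Part (ii).* Let $r_0=L^{3/4}$ and assume $\sqrt K\ge2C_1$. Consider the harmonic function
$$\chi_1(w)=\operatorname{Im}\Big\{\sqrt\delta\,w+\frac\delta\pi\,w\log\frac w{r_0}\Big\}=r\Big\{\Big(\sqrt\delta-\frac\delta\pi\log\frac{r_0}r\Big)\sin\theta+\frac\delta\pi\,\theta\cos\theta\Big\}.$$
It equals $0$ on the positive axis and $-\delta r$ on the negative axis. Hence it dominates $u$ on $[-r_0,r_0]$.

On the arc $r=r_0$, part (i) gives $u\le\frac12\sqrt\delta\,r_0\sin\theta$. This is at most $\chi_1$ when $\theta\le\pi/2$. For $\theta\ge\pi/2$, put $\tau=\cot(\theta/2)$. Since $(\theta/\pi)\cos\theta\ge-\sin^2(\theta/2)$,
$$\chi_1\ge r_0\sin^2(\theta/2)\,(2\sqrt\delta\,\tau-\delta).$$
On the other hand, (1) and part (i) give
$$u\le r_0\sin^2(\theta/2)\,\min(\tau^2-\delta,\ \sqrt\delta\,\tau).$$
The first term of the minimum shows that $u\le\chi_1$ when $\tau\le\sqrt\delta$, and the second when $\tau\ge\sqrt\delta$. By the maximum principle, $u\le\chi_1$ on the half-disc of radius $r_0$.

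Apply the sub-mean value inequality on the circle $r=\sqrt L$, where $\log(r_0/r)=\ell/4$. Since $\int_0^\pi\theta\cos\theta\,\mathrm d\theta<0$,
$$u(0)\le\frac1\pi\int_0^\pi\chi_1(\sqrt Le^{i\theta})\,\mathrm d\theta\le\frac{2\sqrt L}{\pi\ell}\Big(\sqrt K-\frac K{4\pi}\Big).$$
This is at most $-\sqrt L/\ell$ when $K$ is large enough. $\square$

## References

Cox, D. R. and N. Reid (2004). A note on pseudolikelihood constructed from marginal densities. *Biometrika 91*, 729–737.

Hardy, G. H. (1933). A theorem concerning Fourier transforms. *Journal of the London Mathematical Society 8*, 227–231.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics 19*, 293–325.

Jaming, P., M. Matolcsi, and S. G. Révész (2009). On the extremal rays of the cone of positive, positive definite functions. *Journal of Fourier Analysis and Applications 15*, 561–582.

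Mazo, G., D. Karlis, and A. Rau (2024). A randomized pairwise likelihood method for complex statistical inferences. *Journal of the American Statistical Association 119*. With a supplement dated April 25, 2023.

Nguyen, H. D. (2020). Universal inference with composite likelihoods. arXiv:2009.00848.

Pólya, G. (1926). Bemerkung über die Integraldarstellung der Riemannschen ξ-Funktion. *Acta Mathematica 48*, 305–317.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Varin, C., N. Reid, and D. Firth (2011). An overview of composite likelihood methods. *Statistica Sinica 21*, 5–42.

Xu, X. and N. Reid (2011). On the robustness of maximum composite likelihood estimate. *Journal of Statistical Planning and Inference 141*, 3047–3054.

Zheng, Y. and Q. Zhou (2026). Gaussian rigidity for infinite exchangeable sequences. Preprint (cited from memory).
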